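\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[numbers,sort&compress]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\Rad}{\mathscr{R}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\norm}[1]{\|#1\|}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\clip}{clip}

\title{Do deep ResNets generalize like linear predictors\\ whenever a single block does?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Size-independent generalization bounds for deep residual networks (ResNets) have been proved one architecture at a time, by arguments that depend on the inside of a block. We show that a bound for a single block is enough. Consider residual parts $t\mapsto V\phi(Ut)$, where $U$ and $V$ have bounded spectral norm and $\phi$ comes from an \emph{arbitrary} family of maps. Suppose that one block has Rademacher complexity $\mathrm{poly}(B)/\sqrt n$ on $n$ inputs of norm $B$, in every dimension. We prove that ResNets of every fixed depth then have complexity $\widetilde O(1/\sqrt n)$, with no dependence on width or dimension. The rate of linear predictors is the exact threshold for this statement: for every $p>2$ there are blocks with rate $n^{-1/p}$ for which the exponent of the rate decays exponentially with depth. Our main tool is a Sudakov-type inequality for the positive semidefinite order, which lets us replace the hidden representation of any network by a \emph{linear} map of new inputs. Finally, we remove the dependence on depth in near-identity regions. There, a single-block bound $O(B/\sqrt n)$ gives the rate $n^{-1/2+o(1)}$ at unbounded depth, and size-independent uniform convergence passes from one Lipschitz block to arbitrarily many.
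\end{abstract}

\section{Introduction}

A linear predictor of bounded norm can be learned from a number of examples that does not depend on the dimension. A large body of work asks when neural networks share this property \citep{neyshabur2015,bartlett2017,golowich2018,vardi2022}. One hidden layer is often tractable. The difficulty is depth, because the second layer receives a high-dimensional input that has itself been fitted to the data.

For ResNets \citep{he2016}, which compose blocks $x\mapsto x+\Phi(x)$, \citet{yun2019} asked whether guarantees for a single block carry over to many blocks. They extended an optimization guarantee of \citet{shamir2018} under geometric conditions. They also studied \textbf{near-identity regions} \citep{hardt2017,bartlett2018}, where each of the $L$ residual parts is $O(1/L)$-Lipschitz. Their optimization results allow general blocks. Their generalization bound, however, covers only two-layer ReLU blocks with bounded Frobenius norms. This leaves the statistical form of their question: \emph{if a single block generalizes like a linear predictor, does a deep ResNet built from such blocks do so too?}

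Existing bounds for deep networks use the structure of a layer. The peeling method \citep{neyshabur2015,golowich2018,yun2019,nakhleh2026} reduces a layer to one neuron, which requires a coordinatewise activation and a constraint of Frobenius or $\ell_1$ type. Other bounds \citep{bartlett2017,frobop2026} also assume such a constraint in addition to spectral norms. Kernel methods \citep{bietti2019} need a power series for the activation. \citet{vardi2022} showed that spectral norms suffice for one hidden layer with suitable analytic activations, and extended this to depth for power activations. \citet{marion2023} obtained a depth-independent bound for ResNets with slowly varying weights, which depends on the width and has rate $n^{-1/4}$.

Results that treat a layer as a black box are much weaker. The vector contraction inequality and the chain rule of Maurer \citep{maurer2016,maurerchain} use an independent random variable for each coordinate of the hidden state, and so depend on its dimension. \citet{magen2023} allow arbitrary Lipschitz layers after a first matrix of bounded Frobenius norm, and prove that the sample complexity can then be exponential in $1/\varepsilon^2$. To our knowledge, no previous result passes from one block to several at a dimension-free polynomial rate without looking inside the block.

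\subsection{Summary of contributions}

Section~\ref{sec:examples} gives two examples. The first identifies the hypothesis that is needed, and the second shows why the usual tools cannot exploit it. Section~\ref{sec:main} answers the question above.
\begin{itemize}
\item[$\blacktriangleright$] If one block has Rademacher complexity $\mathrm{poly}(B)/\sqrt n$, then ResNets of any fixed depth have complexity $\widetilde O(1/\sqrt n)$ (Theorem~\ref{thm:main}). Apart from its input and output matrices, the block is arbitrary. It need not even be continuous.
\item[$\blacktriangleright$] The proof rests on a domination theorem for families of positive semidefinite matrices (Theorem~\ref{thm:dom}). It shows that, up to logarithms, linear maps are the worst representations that a block can receive among all classes of a given complexity.
\item[$\blacktriangleright$] No slower polynomial rate is preserved. For every $p>2$, there are blocks with rate $n^{-1/p}$ whose $L$-block ResNets have rate no better than $n^{-(1-\eta)^L}$, where $\eta=\eta(p)>0$ (Theorem~\ref{thm:lower}).
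\end{itemize}
Section~\ref{sec:near} treats unbounded depth in near-identity regions.
\begin{itemize}
\item[$\blacktriangleright$] A single-block bound $O(B/\sqrt n)$ gives the rate $n^{-1/2+o(1)}$, uniformly in depth, width and dimension (Theorem~\ref{thm:near}).
\item[$\blacktriangleright$] For Lipschitz blocks, any single-block bound that tends to zero gives a bound for unbounded depth that tends to zero (Theorem~\ref{thm:qual}).
\end{itemize}

\section{Preliminaries}

We write $[n]=\{1,\dots,n\}$. For matrices, $\norm{\cdot}$ is the spectral norm, $\norm{\cdot}_F$ is the Frobenius norm, and $\preceq$ is the positive semidefinite order. A \emph{contraction} is a linear map of norm at most one. The letter $C$ denotes an absolute constant that may change from line to line. The variables $\epsilon_i$ are independent uniform signs, and $g$ is a standard Gaussian vector.

To treat all dimensions at once, we embed every $\reals^d$ in $\ell_2$ by padding with zeros. A \textbf{block family} is a nonempty set $\cV$ of maps $\ell_2\to\ell_2$ such that
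\begin{equation}\label{eq:closed}
\phi\in\cV,\quad \norm U\le1,\quad \norm V\le 1\qquad\Longrightarrow\qquad V\phi(U\,\cdot\,)\in\cV .
\end{equation}
Any set of maps generates a block family, by adding a trainable input matrix and a trainable output matrix. This is the form of the blocks after the first in \citep[Section~4]{yun2019}. We study the networks
\begin{align*}
h_0(x)&=x,\\
h_l(x)&=h_{l-1}(x)+\rho_l\,\phi_l(h_{l-1}(x)),\qquad l=1,\dots,L,\\
f(x)&=w^Th_L(x),
\end{align*}
where $\phi_l\in\cV$, $\rho_l\ge0$, $\norm w\le1$ and $\norm x\le1$. Let $\cF_{L,S}$ and $\cH_{L,S}$ be the classes of all such $f$ and $h_L$ with $\sum_l\rho_l\le S$. Their unions over all depths are $\cF_{\infty,S}$ and $\cH_{\infty,S}$. The scaling $\rho_l=O(1/L)$ corresponds to a constant $S$.

For a class $\cH$ of maps from a set $\mathcal X$ to $\ell_2$ or $\reals$, the \textbf{Rademacher complexity} is
\[
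\Rad_n(\cH)=\sup_{x_1,\dots,x_n\in\mathcal X}\ \E\sup_{h\in\cH}\Big\|\frac1n\sum_{i=1}^n\epsilon_ih(x_i)\Big\| .
\]
This is the usual complexity of the scalar class $\{w^Th:\norm w\le1,\ h\in\cH\}$, so $\Rad_n(\cF_{L,S})=\Rad_n(\cH_{L,S})$. It controls the gap between training and test risk for Lipschitz losses \citep{bartlett2002}. We write $\Rad_n(\cV;B)$ when $\mathcal X$ is the ball of radius $B$. For linear predictors of norm at most one on that ball, the complexity is $B/\sqrt n$.

A scalar class \emph{$\gamma$-shatters} $x_1,\dots,x_m$ if there are levels $s_1,\dots,s_m$ such that, for each $y\in\{\pm1\}^m$, some $f$ in the class has $y_i(f(x_i)-s_i)\ge\gamma$ for all $i$.

\section{Motivating examples}\label{sec:examples}

\subsection{Single-block bounds do not compose if the input matrix is frozen}

Consider the set consisting of all contractions and the one map $\nu(x)=\norm x\,e_1$. It has complexity at most $2B/\sqrt n$, but it does not satisfy \eqref{eq:closed}. Take the inputs $x_i=e_{i+1}$. Given labels $y$, let $P$ be the projection onto the span of the positive examples, and set
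\[
h_1(x)=x+\tfrac12Px,\qquad h_2(x)=h_1(x)+\tfrac12\nu(h_1(x)).
\]
Then $e_1^Th_2(x_i)=5/8+y_i/8$. Two blocks therefore shatter arbitrarily many points with margin $1/8$.

The problem is already visible in one block once we give $\nu$ an input matrix, because the maps $x\mapsto\norm{Ux}$ shatter the same points. So the single-block bound must hold uniformly over the input matrix. Theorem~\ref{thm:main} shows that it is enough to test a block on these linear inputs.

\subsection{Hidden representations have neither small covers nor a common feature map}

One way to handle a hidden representation is to cover the class of representations and take a union bound. This fails for linear maps. On $n$ orthonormal inputs, the contractions into $\reals^n$ have complexity $1/\sqrt n$, but a cover with small constant root-mean-square error has $e^{\Omega(n^2)}$ elements. A union bound is useless beyond $e^{O(n)}$ elements.

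Another way is to find fixed features $z_i$ such that each representation has the form $h(x_i)=Uz_i$ for a contraction $U$. The next block can then absorb $U$. This fails for small finite classes. Let the values of $n$ scalar functions on $n$ points be the rows of a Hadamard matrix. The complexity is $O(\sqrt{\log n/n})$. The Gram matrix $Q$ of the features must satisfy $ss^T\preceq Q$ for each row $s$, so $\tr Q=\frac1n\sum_s s^TQs\ge n^2$. Some feature then has norm at least $\sqrt n$, and the single-block bound says nothing.

Each method handles the example on which the other fails. We will show that a combination of the two handles every class.

\section{Deep ResNets inherit the rate of linear predictors from one block}\label{sec:main}

\subsection{Problem setup}

Our only assumption concerns a single block.

\begin{assumption}\label{asm:one}
There are $\kappa>0$ and $a\ge1$ such that $\Rad_n(\cV;B)\le\kappa B^a/\sqrt n$ for all $n\ge1$ and $B\ge1$.
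\end{assumption}

A finite union of such families again satisfies the assumption, so different blocks of a network may be of different types.

\subsection{Theorem statements and discussion}

\begin{theorem}\label{thm:main}
Let $\cV$ be a block family satisfying Assumption~\ref{asm:one}. For all $n$, $L$ and $S$,
\[
\Rad_n(\cF_{L,S})\le\frac1{\sqrt n}\Big(1+C^a\kappa S\log^{1+a/2}(2n)\Big)^{1+a+\dots+a^{L-1}} .
\]
\end{theorem}

Appendix~\ref{app:main} contains the proof. At fixed depth, the sample complexity is thus $\widetilde O(\varepsilon^{-2})$. The exponent is optimal, since $\cF_{L,S}$ contains the linear predictors of norm at most one. A power of order $a^L$ is also unavoidable, since composing blocks of degree $a$ produces outputs of that order.

\paragraph{Example.} The following blocks generate families that satisfy Assumption~\ref{asm:one}.
\begin{enumerate}
\item[(i)] ReLU blocks $V\sigma(Ux)$ with $\norm V\le1$ and $\norm U_F\le1$. The peeling step in \citep{yun2019} gives $\kappa=2$ and $a=1$.
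\item[(ii)] Gated blocks $V((Ux)\odot(U'x))$, where the three matrices are contractions. A scalar output is a quadratic form with matrix $U^T\mathrm{diag}(V^Tw)U'$, whose Frobenius norm is at most one. It is a linear predictor on $xx^T$, so $\kappa=1$ and $a=2$.
\item[(iii)] A softmax attention head on $T$ tokens, whose query, key and value matrices are contractions and whose logits carry the usual factor $d_k^{-1/2}$, where $d_k$ is the head dimension. A logit is a quadratic form of rank at most $d_k$ and spectral norm at most $d_k^{-1/2}$, hence of Frobenius norm at most one. A scalar output is a fixed $O_T(B)$-Lipschitz function of $T^2$ logits and $T^2$ linear forms. Vector contraction \citep{maurer2016} gives $\kappa=O_T(1)$ and $a=3$.
\end{enumerate}
These bounds have three different proofs, and Theorem~\ref{thm:main} needs only their conclusions. Any stack of these blocks, with fixed depth and fixed $T$, has complexity $\widetilde O(1/\sqrt n)$ regardless of the embedding dimension, head dimension and hidden width.

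\medskip
The main step in the proof is a statement about matrices.

\begin{theorem}\label{thm:dom}
Let $\cK$ be a nonempty set of positive semidefinite $n\times n$ matrices with $W^2=\E\sup_{K\in\cK}g^TKg<\infty$. There is a random positive semidefinite matrix $Q$ such that $\tr Q\le CW^2\log(2n)$ always, and
\[
\Prob(K\preceq Q)\ge e^{-n/8}\qquad\text{for every }K\in\cK .
\]
\end{theorem}

For matrices of rank one, this follows from Sudakov's inequality. For general matrices, covers of $\cK$ can have $e^{\Omega(n^2)}$ elements, yet domination costs only $O(n)$ bits. The proof, in Appendix~\ref{app:dom}, maximizes one fixed convex function along each ellipsoid. The second-order condition at the maximizer bounds $K$ in terms of Hessians near a single point of $\reals^n$. We use Gaussian smoothing as in online learning \citep{abernethy2014}. The idea that one extremal element constrains a whole family of matrices is familiar from Flanders' lemma on spaces of bounded rank \citep{flanders1962}.

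To deduce Theorem~\ref{thm:main}, let $\cK$ consist of the Gram matrices of the hidden states. If a network shatters $n$ points, then one $Q$ dominates the Gram matrices for an $e^{-n/8}$ fraction of the labelings. For these labelings, the hidden states are contractions of the same short feature vectors. A single block then realizes all of these labelings on those features, which Assumption~\ref{asm:one} permits only at a small margin.

One might expect every polynomial rate to be preserved in the same way. This is false, even for Lipschitz blocks and arbitrarily small $S$.

\begin{theorem}\label{thm:lower}
For every $p>2$ there are $\eta\in(0,1)$, $\kappa$, $a$, and a block family $\cV$ of $1$-Lipschitz maps that fix the origin, such that:
\begin{itemize}
\item $\Rad_n(\cV;B)\le\kappa B^an^{-1/p}$ for all $n\ge1$ and $B\ge1$.
\item For all $L\ge1$ and $S>0$ there is $c>0$ such that, for all large $n$, the class $\cF_{L,S}$ shatters $n$ orthonormal inputs with margin $c\,n^{-(1-\eta)^L}$.
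\end{itemize}
In particular, $\Rad_n(\cF_{\infty,S})$ is not $O(n^{-\theta})$ for any $\theta>0$.
\end{theorem}

The proof is in Appendix~\ref{app:lower}. Each block translates a random code in dimension $d$ into a random code in dimension $d^{1-\eta}$. A linear input map has little freedom to move points among the codewords, so one block has low complexity. After $L$ translations, the labels are stored in so few coordinates that a linear readout recovers them with a large margin.

\section{Depth-independent bounds in near-identity regions}\label{sec:near}

We now bound only $S=\sum_l\rho_l$ and let the depth be arbitrary.

\subsection{The rate of linear predictors at unbounded depth}

\begin{theorem}\label{thm:near}
Let $\cV$ be a block family satisfying Assumption~\ref{asm:one}.
\begin{enumerate}
\item[(i)] If $a=1$, then for all $S$ and $n$,
\[
\Rad_n(\cF_{\infty,S})\le\frac{2}{\sqrt n}\exp\Big(C(1+\kappa S)\log^{3/4}(2n)\Big).
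\]
\item[(ii)] For any $a$, if $C^a\kappa S\log^{1+a/2}(2n)\le1$, then $\Rad_n(\cF_{\infty,S})\le2/\sqrt n$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:near}. Part (i) extends the size-independent bound of \citep{yun2019} from ReLU blocks to every block family that obeys the bound of linear predictors, at the cost of a factor $n^{o(1)}$. Part (ii) applies to gated and attention blocks too, in a region whose size shrinks only logarithmically with the sample size.

\subsection{Uniform convergence always passes from one block to many}

Theorem~\ref{thm:lower} shows that rates can be lost. Uniform convergence itself cannot, under the condition that \citep{yun2019} places on general blocks.

\begin{assumption}\label{asm:lip}
Every $\phi\in\cV$ is $1$-Lipschitz and satisfies $\phi(0)=0$.
\end{assumption}

\begin{theorem}\label{thm:qual}
Let $\cV$ be a block family satisfying Assumption~\ref{asm:lip}. If $\Rad_n(\cV;e^S)\to0$, then $\Rad_n(\cF_{\infty,S})\to0$. If moreover $\Rad_n(\cV;e^S)\le\kappa n^{-1/p}$ for some $p\ge2$ and all $n$, then there is $C_1=C_1(\kappa,p,S)$ such that, with $\theta=1/(2p+8)$, for all $j$ and $n$,
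\[
\Rad_n(\cF_{j,S})\le C_1n^{-\theta^{j+1}},\qquad
\Rad_n(\cF_{\infty,S})\le C_1n^{-\theta^{j+1}}+\frac{e^SS^{j+1}}{(j+1)!}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:qual}. The hypothesis is necessary up to the radius, because a block is a multiple of the difference between a one-block ResNet and the identity. Together, Theorems~\ref{thm:main}, \ref{thm:lower} and~\ref{thm:qual} determine how depth affects Lipschitz blocks with a bound $\mathrm{poly}(B)\,n^{-1/p}$. For $p=2$, the exponent of the rate is $1/2$ at every depth. For every $p>2$, its worst-case value is $e^{-\Theta(L)}$.

\section{Conclusion}

A dimension-free $1/\sqrt n$ bound for one residual block implies the same rate, up to logarithms, at every fixed depth and for every block architecture. No slower polynomial rate has this property. In near-identity regions the dependence on depth disappears as well. We have not determined the rate at unbounded depth when $a>1$ and $S$ is constant. We also do not know whether Theorem~\ref{thm:lower} can hold with $a=1$, or whether the logarithm in Theorem~\ref{thm:dom} is needed.

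\appendix

\section{Standard t ools}\label{app:tools}

For a bounded set $T\subset\reals^n$, write $r(T)=\E\sup_{u\in T}\sum_i\epsilon_iu_i$. Let $\clip_\gamma$ be truncation to $[-\gamma,\gamma]$. We use the following known results.

\begin{enumerate}
\item[(T1)] \emph{Sudakov's inequality} \citep{ledoux1991}. The set $T$ has a cover by Euclidean balls of radius $\delta$ whose log-cardinality is at most $C(\E\sup_{u\in T}g^Tu)^2/\delta^2$.
\item[(T2)] \emph{Contraction} \citep{ledoux1991,maurer2016}. If $\chi_i:\reals\to\reals$ are $1$-Lipschitz, then $\E\sup_{u\in T}\sum_i\epsilon_i\chi_i(u_i)\le r(T)$. If instead $u_i\in\reals^k$ and $\chi_i$ are $1$-Lipschitz on $\reals^k$, the bound is $\sqrt2\,\E\sup_u\sum_{i,j}\epsilon_{ij}u_{ij}$.
\item[(T3)] \emph{Bounded differences.} If flipping one sign changes $Z(\epsilon)$ by at most $2b$, then $Z-\E Z$ is subgaussian with variance proxy $nb^2$. Hence $r(\bigcup_{j\le N}T_j)\le\max_jr(T_j)+b\sqrt{2n\log N}$ for $T_j\subset[-b,b]^n$.
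\item[(T4)] \emph{Matrix Chernoff} \citep{tropp2012}. Let $0\preceq Y_j\preceq I$ be independent $n\times n$ matrices, and let $\mu=\lambda_{\min}(\sum_j\E Y_j)$. Then $\Prob(\lambda_{\min}(\sum_jY_j)\le\mu/2)\le ne^{-\mu/8}$.
\item[(T5)] \emph{The Rudelson--Vershynin bound} \citep{rudelson2006}. Let $v(\gamma)$ be the largest number of coordinates that $T$ $\gamma$-shatters. Then $r(T)\le C\sqrt n\int_0^\infty\sqrt{v(\gamma)}\,d\gamma$.
\end{enumerate}

We apply (T5) as follows. Let $0\le\eta<1/2$, and suppose that $\gamma\le Dm^{\eta-1/2}$ whenever $T$ $\gamma$-shatters $m\ge1$ coordinates. Then $v(\gamma)\le\min\{n,(D/\gamma)^{2/(1-2\eta)}\}$, and $v(\gamma)=0$ for $\gamma>D$. Splitting the integral at $Dn^{\eta-1/2}$ gives
\begin{equation}\label{eq:conv}
\frac{r(T)}n\le CDn^{\eta-1/2}\times\begin{cases}1/\eta,&\eta>0,\\ \log(2n),&\eta=0.\end{cases}
\end{equation}

\section{Proof of Theorem~\ref{thm:dom}}\label{app:dom}

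The case $W=0$ is trivial, so rescale to $W=1$. Every $K\in\cK$ has $\tr K\le1$, and hence $K\preceq I$. Thus $Q=I$ works when $n$ is below an absolute constant, and we may assume that $n$ is large.

Define the seminorm $q(y)=\sup_{K\in\cK}\norm{K^{1/2}y}$, so that $\E q(g)^2=1$. The set
\[
T=\{K^{1/2}w:K\in\cK,\ \norm w\le2\}
\]
satisfies $\E\sup_{u\in T}g^Tu\le2$. By (T1), it has a net $\mathcal N$ of radius $\sqrt{C_0/n}$ with $\log|\mathcal N|\le n/64$, for an absolute constant $C_0$. Put
\[
J=\lceil24\log(8n)\rceil,\qquad\lambda=32C_0J/n,\qquad s^2=\lambda/n .
\]

\paragraph{Step 1: A family of matrices with small trace.} Let
\[
\Psi(y)=\tfrac12\E\,q(y+g)^2+\tfrac\lambda2\norm y^2 .
\]
This function is smooth, and $\nabla^2\Psi\succeq\lambda I$. Its Legendre transform $\Psi^*(z)=\max_y(z^Ty-\Psi(y))$ is therefore smooth, and
\[
\nabla^2\Psi^*(z)=M(z)^{-1}\preceq\lambda^{-1}I,\qquad\text{where }M(z)=\nabla^2\Psi(\nabla\Psi^*(z)).
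\]
A seminorm satisfies $g^T\nabla q(u)\le q(g)$ wherever it is differentiable. Gaussian integration by parts gives
\begin{equation}\label{eq:lap}
\tr\nabla^2\Psi(y)=\lambda n+\E\big[q(y+g)\,g^T\nabla q(y+g)\big]\le\lambda n+\E\big[(q(y)+q(g))q(g)\big]\le\lambda n+q(y)+1 .
\end{equation}
By Jensen's inequality, $\Psi(y)\ge\frac12q(y)^2+\frac\lambda2\norm y^2$. Let $z=K^{1/2}w+e$ with $K\in\cK$, and let $y=\nabla\Psi^*(z)$ be the maximizer in the definition of $\Psi^*(z)$. Since $\Psi(0)=1/2$,
\begin{equation}\label{eq:sandwich}
-\frac12\le\Psi^*(z)\le\norm w\,q(y)-\frac{q(y)^2}2+\frac{\norm e^2}{2\lambda}\le\frac{\norm w^2}2+\frac{\norm e^2}{2\lambda}.
\end{equation}
If $\norm w\le2$ and $\norm e^2\le8\lambda$, this gives $q(y)^2-4q(y)\le9$, so $q(y)\le6$. By \eqref{eq:lap},
\begin{equation}\label{eq:trace}
\tr M(u+e)\le\lambda n+7\qquad\text{whenever }u\in T\text{ and }\norm e^2\le8\lambda .
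\end{equation}

\paragraph{Step 2: A second-order condition.} Fix $K\in\cK$, and let
\[
F(w)=\E\,\Psi^*(K^{1/2}w+sg)-\norm w^2 .
\]
By \eqref{eq:sandwich}, $F(0)\ge-1/2$ and $F(w)\le(1-\norm w^2)/2$. So $F$ has a global maximizer $w_K$, and $\norm{w_K}^2\le2$. Put $u_K=K^{1/2}w_K\in T$. The Hessian of $\Psi^*$ is bounded, so we can differentiate twice under the expectation. The condition $\nabla^2F(w_K)\preceq0$ reads
\begin{equation}\label{eq:second}
\E\big[K^{1/2}M(u_K+sg)^{-1}K^{1/2}\big]\preceq2I .
\end{equation}

\paragraph{Step 3: Sampling.} Let $P_u$ be the law of $J$ independent vectors $z_1,\dots,z_J\sim N(u,s^2I)$, and define
\[
Q(z_1,\dots,z_J)=\frac6J\sum_{j=1}^JM(z_j).
\]
This function does not depend on the choice of $K$. Draw the $z_j$ from $P_{u_K}$, and put
\[
G_j=M(z_j)^{-1/2}K^{1/2},\qquad Y_j=(I+G_j^TG_j)^{-1}.
\]
Then $0\preceq Y_j\preceq I$. Matrix inversion is operator convex, so \eqref{eq:second} gives $\E Y_j\succeq I/3$. By (T4), $\sum_jY_j\succeq(J/6)I$ with probability at least $7/8$.

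We also have $G_jY_jG_j^T\preceq I$, which is the same as $K^{1/2}Y_jK^{1/2}\preceq M(z_j)$. Summing over $j$ shows that $K\preceq Q$ on the event above. For large $n$, all $J$ vectors satisfy $\norm{z_j-u_K}^2\le8ns^2=8\lambda$ with probability at least $7/8$. By \eqref{eq:trace}, the event
\[
\mathcal E_K=\{K\preceq Q\ \text{ and }\ \tr Q\le6(\lambda n+7)\}
\]
thus has $P_{u_K}(\mathcal E_K)\ge3/4$.

\paragraph{Step 4: A common distribution.} Choose $u\in\mathcal N$ with $\norm{u-u_K}^2\le C_0/n$. Then
\[
\mathrm{KL}(P_{u_K}\,\|\,P_u)=\frac{J\norm{u-u_K}^2}{2s^2}\le\frac n{64}.
\]
By the data processing inequality, the left side is at least $\frac34\log(1/P_u(\mathcal E_K))-\log2$. Hence $P_u(\mathcal E_K)\ge e^{-n/48-1}$.

Now draw $u$ uniformly from $\mathcal N$, draw $(z_j)$ from $P_u$, and form $Q$. Replace $Q$ by zero if its trace exceeds $6(\lambda n+7)$, which is at most $C\log(2n)$. For every $K\in\cK$ and large $n$, we get $\Prob(K\preceq Q)\ge e^{-n/64-n/48-1}\ge e^{-n/8}$. \qed

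\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Fix $n$ and $0\le\eta<1/2$. For a class $\cH$ of maps into $\ell_2$, define
\[
A_\eta(\cH)=\max_{k\le n}k^{1/2-\eta}\,\Rad_k(\cH).
\]
This quantity is positively homogeneous, is subadditive under sums of classes, and is unchanged by taking convex hulls. Write $\cV\circ\cH=\{\phi\circ h:\phi\in\cV,\ h\in\cH\}$.

\begin{lemma}\label{lem:shatter}
Let $\cV$ be any block family, and suppose that $A=A_\eta(\cH)$ is finite. If the scalar class of $\cV\circ\cH$ $\gamma$-shatters $m$ points, where $1\le m\le n$, then
\[
\gamma\le4\,\Rad_m\big(\cV;\ CAm^\eta\sqrt{\log(2m)}\big).
\]
\end{lemma}

\begin{proof}
Let $x_1,\dots,x_m$ be shattered with levels $s_i$. Let $K_h$ be the Gram matrix of $h(x_1),\dots,h(x_m)$, and put
\[
q(g)=\sup_h(g^TK_hg)^{1/2}=\sup_h\Big\|\sum_ig_ih(x_i)\Big\|.
\]
Write $g_i=\epsilon_i\int_0^\infty\mathbf1\{|g_i|>t\}\,dt$, and let $N_t=\#\{i:|g_i|>t\}$. Conditioning on the $|g_i|$ and applying Jensen's inequality gives
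\[
\E q(g)\le A\int_0^\infty\E N_t^{1/2+\eta}\,dt\le Am^{1/2+\eta}\int_0^\infty\Prob(|g_1|>t)^{1/2}dt\le CAm^{1/2+\eta}.
\]
The first two moments of a Gaussian seminorm are comparable \citep{ledoux1991}, so $\E q(g)^2\le CA^2m^{1+2\eta}$.

For each $y\in\{\pm1\}^m$, choose $(w_y,\phi_y,h_y)$ that realizes $y$. By Theorem~\ref{thm:dom} and averaging over $y$, there is one matrix $Q$ such that
\[
\tr Q\le CA^2m^{1+2\eta}\log(2m),\qquad |\mathcal Y|\ge e^{-m/8}2^m,\quad\text{where }\mathcal Y=\{y:K_{h_y}\preceq Q\}.
\]
Put $z_i=Q^{1/2}e_i$. For $y\in\mathcal Y$ and any $c\in\reals^m$, we have $\norm{\sum_ic_ih_y(x_i)}\le\norm{\sum_ic_iz_i}$. So there is a contraction $U_y$ with $U_yz_i=h_y(x_i)$ for all $i$. By \eqref{eq:closed}, $f_y=w_y^T\phi_y(U_y\,\cdot\,)$ is a scalar output of a single block, and it realizes $y$ on $z_1,\dots,z_m$.

At most $m/8$ of the $z_i$ have norm above $B=(8\tr Q/m)^{1/2}$. Replace these by zero, and call the resulting points $z_i'$. Let $d(\epsilon)$ be the Hamming distance from $\epsilon$ to $\mathcal Y$. By (T3),
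\[
e^{-m/8}\le\Prob(d=0)\le e^{-2(\E d)^2/m},
\]
so $\E d\le m/4$. Taking $y\in\mathcal Y$ nearest to $\epsilon$ shows that
\[
\E\max_{y\in\mathcal Y}\sum_i\epsilon_i\clip_\gamma\big(f_y(z_i')-s_i\big)\ge\gamma\Big(m-2\,\E d-\frac m4\Big)\ge\frac{\gamma m}4 .
\]
By (T2), the left side is at most $m\,\Rad_m(\cV;B)$.
\end{proof}

Suppose now that Assumption~\ref{asm:one} holds and that $1\le A_\eta(\cH)<\infty$. We combine Lemma~\ref{lem:shatter} with \eqref{eq:conv} on each sample of size at most $n$. This gives
\begin{align}
A_0(\cV\circ\cH)&\le\Lambda_0\,A_0(\cH)^a,&\Lambda_0&=C^a\kappa\log^{1+a/2}(2n),\label{eq:comp0}\\
A_\eta(\cV\circ\cH)&\le\Lambda_\eta\,A_\eta(\cH),&\Lambda_\eta&=C\kappa\eta^{-1}\sqrt{\log(2n)},\qquad\text{if }a=1\text{ and }\eta>0.\label{eq:comp1}
\end{align}

The class $\cH_{0,S}$ consists of the identity on the unit ball, so $A_0(\cH_{0,S})=1$. Every $\cH_{l,S}$ contains the identity, and
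\[
\cH_{l,S}\subset\cH_{l-1,S}+S\,(\cV\circ\cH_{l-1,S}).
\]
By \eqref{eq:comp0}, $A_0(\cH_{l,S})\le(1+S\Lambda_0)A_0(\cH_{l-1,S})^a$. Induction on $l$ proves Theorem~\ref{thm:main}. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Fix $\eta\in(0,1/100]$, to be chosen in Step 5. For a dimension $d$, put
\[
\beta=d^\eta,\qquad N_d=\lfloor e^{\log^2d}\rfloor,\qquad\delta=\beta^{-3},\qquad k=\lceil d\beta^7\rceil .
\]
All dimensions below exceed a sufficiently large threshold that depends on $\eta$. The exponent in $\beta^{O(1)}$ is always an absolute constant.

\subsection*{Step 1: Random codes}

\begin{lemma}\label{lem:code}
There are an absolute constant $C_2\ge1$ and vectors $b_1,\dots,b_{N_d}\in\{\pm d^{-1/2}\}^d$ with these properties.
\begin{enumerate}
\item[(a)] We have $b_i^Tb_j\le1/2$ for $i\ne j$, and each sign occurs in the first coordinate at least $N_d/4$ times.
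\item[(b)] For every index set $H$ and every $z$, $\ \sum_{i\in H}(b_i^Tz)^2\le C_2(1+|H|\log N_d/d)\norm z^2$.
\item[(c)] For no contraction $V$ on $\reals^d$ are there $k$ pairs $(i,j)$, with all $2k$ indices distinct, that satisfy $b_i^TVb_j\ge\delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose all signs independently. Property (a) holds with probability tending to one, by Hoeffding's inequality. An $m\times d$ sign matrix has norm at most $C(\sqrt d+\sqrt m+t)$ with probability at least $1-2e^{-t^2}$ \citep{vershynin2018}. Taking $t^2=3m\log N_d$ and a union bound over $H$ shows the same for (b).

For (c), we use a net argument in the manner of Gluskin \citep{gluskin1981}. The contractions have a $\delta/2$-net in spectral norm with at most $(6/\delta)^{d^2}$ elements. Fix $V$ in the net and $k$ disjoint pairs. By Hoeffding's inequality and independence, all the pairs satisfy $b_i^TVb_j\ge\delta/2$ with probability at most $e^{-kd\delta^2/8}$. There are at most $N_d^{2k}$ choices of pairs. Since $d\delta^2\gg\log N_d$ and $kd\delta^2\ge d^2\beta\gg d^2\log(6/\delta)$, the union bound tends to zero.
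\end{proof}

Fix one such code in each large dimension. Applying (b) to sets of size at most $d/\log N_d$ gives
\begin{equation}\label{eq:sparse}
\#\{i:b_i^Tz>1/4\}\le32C_2B^2\qquad\text{whenever }\norm z\le B\text{ and }1\le B\le\beta .
\end{equation}

\subsection*{Step 2: The blocks}

Let $d'=\lceil d^{1-\eta}\rceil$. Write $b_i$ for the code in dimension $d$ and $b_i'$ for the code in dimension $d'$. Let $\psi(u)=\max\{u-1/2,0\}$, and let $\Pi$ be the projection onto the ball of radius $\beta$ in $\reals^d$. Define
\[
\phi_d(z)=\frac1{2C_2}\sum_{i\le N_{d'}}b_i'\,\psi(b_i^T\Pi z).
\]
Inside the ball this map is piecewise linear. Its Jacobians are $(2C_2)^{-1}\sum_{i\in H}b_i'b_i^T$ with $|H|\le32C_2\beta^2$. By (b) for both codes, $\phi_d$ is $1$-Lipschitz. Also $\phi_d(0)=0$, and (a) gives
\begin{equation}\label{eq:translate}
\phi_d(b_i)=b_i'/(4C_2)\qquad\text{for }i\le N_{d'} .
\end{equation}
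Let $\cV_0$ be the block family generated by all the $\phi_d$. Its scalar class is the union of the classes
\[
\cG_d=\{w^T\phi_d(U\,\cdot\,):\norm w\le1,\ U:\ell_2\to\reals^d,\ \norm U\le1\}.
\]
On the ball of radius $\beta$, a function in $\cG_d$ equals $(2C_2)^{-1}$ times
\begin{equation}\label{eq:form}
\sum_iv_i\,\psi(u_i^Tx),\qquad v_i=w^Tb_i',\quad u_i=U^Tb_i .
\end{equation}
Put $\tau=\beta/\sqrt d$ and $H_0=\{i:|v_i|>\tau\}$. By (b) in dimension $d'$, every index set $H$ satisfies
\begin{equation}\label{eq:coef}
\sum_{i\in H}v_i^2\le C_2+\frac{|H|\tau^2}2 .
\end{equation}
In particular, $|H_0|\le2C_2/\tau^2\le d$ and $\sum_{i\in H_0}v_i^2\le2C_2$.

\subsection*{Step 3: Sparsely active sums}

\begin{lemma}\label{lem:sparse}
Fix $x_1,\dots,x_m$ of norm at most $B$, where $B\ge1$. Consider all finite sums $f(x)=\sum_iv_i\psi(u_i^Tx)$ such that $\norm v\le1$, $\norm{u_i}\le1$, and $\#\{i:u_i^Tx_t>1/4\}\le32C_2B^2$ for each $t$. Then $\E\sup_f\sum_t\epsilon_tf(x_t)\le CB^3\sqrt{m\log(2m)}$.
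\end{lemma}

\begin{proof}
We use a perceptron cover, as in \citep{zhang2002}. Given $u$ with $\norm u\le1$, start from $\hat u=0$. While some $t$ has $|(u-\hat u)^Tx_t|>1/8$, add $\pm x_t/(8B^2)$ to $\hat u$, with the sign of the error. Each step lowers $\norm{u-\hat u}^2$ by at least $1/(64B^2)$. So at most $(2m+1)^{64B^2}$ final vectors $\hat u$ can occur.

The set $P(u)=\{t:\hat u^Tx_t>3/8\}$ contains every $t$ with $\psi(u^Tx_t)\ne0$, and all its elements satisfy $u^Tx_t>1/4$. For each nonempty set $P$ of this form, let
\[
Z_P=|P|^{-1/2}\sup_{\norm u\le1}\Big|\sum_{t\in P}\epsilon_t\psi(u^Tx_t)\Big| .
\]
By (T2), $\E Z_P\le2B$. By (T3), $\E\max_PZ_P\le CB^2\sqrt{\log(2m)}$. Finally, Cauchy--Schwarz gives
\[
\sum_t\epsilon_tf(x_t)\le\max_PZ_P\cdot\sum_i|v_i|\sqrt{|P(u_i)|}\le\max_PZ_P\cdot\sqrt{32C_2B^2m}.\qedhere
\]
\end{proof}

\subsection*{Step 4: The complexity of one block}

\begin{lemma}\label{lem:rigid}
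If $\cG_d$ $\gamma$-shatters $x_1,\dots,x_m$ in the ball of radius $\beta$, then $\gamma\le\beta^{O(1)}\sqrt{\log(2m)/m}$.
\end{lemma}

\begin{proof}
Choose $(w,U)$ for each labeling, and let the labeling be uniformly random. Call $i$ \emph{active at $t$} if $b_i^TUx_t>1/2$. By \eqref{eq:sparse}, at most $C\beta^2$ indices are active at each $t$. Define
\begin{align*}
D_t&=\{i:\Prob(i\text{ is active at }t)\ge\delta\},\\
H&=H_0\cup\{i:i\text{ is active at more than }m\delta/k\text{ points}\}.
\end{align*}
The lists $D_t$ are deterministic, and $|D_t|\le C\beta^5$. The set $H$ depends on the labeling, and $|H|\le Cd\beta^{12}$. Call $t$ \emph{bad} if an index outside $H\cup D_t$ is active at $t$. In that case, let $\pi(t)$ be the smallest such index.

\emph{Few points are bad.} Let $p_t=\Prob(t\text{ is bad})$. Put $\xi_t=U^Tb_{\pi(t)}$ for bad $t$, and $\xi_t=0$ otherwise. Then $x_t^T\E\xi_t\ge p_t/2$. Let a tilde denote the same quantities for an independent labeling. We have
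\begin{equation}\label{eq:replica}
\sum_t\frac{p_t^2}{4\beta^2}\le\sum_t\norm{\E\xi_t}^2=\E\sum_t\xi_t^T\tilde\xi_t .
\end{equation}
Each nonzero term on the right is $b_{\pi(t)}^TU\tilde U^Tb_{\tilde\pi(t)}$, which is at most one. We divide these terms into three groups.
\begin{itemize}
\item Terms smaller than $\delta$ contribute at most $\delta m$.
\item Terms with $\pi(t)=\tilde\pi(t)$ contribute at most $\delta m$ in expectation. Indeed, $\pi(t)\notin D_t$, so each value of $\pi(t)$ has probability below $\delta$.
\item Among the remaining pairs $(\pi(t),\tilde\pi(t))$, take a maximal disjoint family. By Lemma~\ref{lem:code}(c), it uses fewer than $2k$ indices, and every remaining pair contains one of them. Each index is a value of $\pi$ at most $m\delta/k$ times, and the same holds for $\tilde\pi$. So these terms contribute at most $4\delta m$.
\end{itemize}
Thus \eqref{eq:replica} gives $\frac1m\sum_tp_t^2\le24/\beta\le1/16$. The expected number of bad points is at most $m/4$.

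\emph{The remaining part has small complexity.} At a point that is not bad, the sum \eqref{eq:form} equals $F_t+F_t'$, where
\[
F_t=\sum_{i\in H}v_i\psi(u_i^Tx_t),\qquad F_t'=\sum_{i\in D_t\setminus H}\clip_\tau(w^Tb_i')\,\psi(b_i^TUx_t).
\]
Clip $(F_t+F_t')/(2C_2)$ around the shattering levels, as in Lemma~\ref{lem:shatter}. Each bad point costs at most $2\gamma$, so (T2) gives
\[
\frac{\gamma m}2\le\E\sup\sum_t\epsilon_tF_t+\E\sup\sum_t\epsilon_tF_t' ,
\]
where the suprema range over the chosen triples $(w,U,H)$. By \eqref{eq:coef}, $\sum_{i\in H}v_i^2\le C\beta^{14}$. Lemma~\ref{lem:sparse} bounds the first term by $\beta^{O(1)}\sqrt{m\log(2m)}$.

For the second term, first fix $H$. Split $F'$ into at most $C\beta^5$ terms, each using at most one fixed index $i(t)$ at each $t$. The two factors of such a term are bounded by $\tau$ and $\beta$. Their product is therefore a $C$-Lipschitz function of the pair $(\beta\,w^Tb'_{i(t)},\ \tau\,b_{i(t)}^TUx_t)$. Since $\norm U_F\le\sqrt d$, the vector form of (T2) bounds its contribution by
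\[
C\big(\beta\sqrt m+\tau\beta\sqrt{dm}\big)\le C\beta^2\sqrt m .
\]
Now take the union over $H$. The logarithm of the number of choices is at most $d\beta^{O(1)}$, and $|F_t'|\le C\tau\beta^6$. By (T3) and $\tau\sqrt d=\beta$, the union adds at most $\beta^{O(1)}\sqrt m$.
\end{proof}

\subsection*{Step 5: The complexity of the block family}

Fix $n$ and $B\ge1$. We bound the complexity of the union of the $\cG_d$ in three ranges of $d$.

\emph{Case 1: $d^\eta<B$.} Each coordinate of $\phi_d$ is a fixed $1$-Lipschitz function of $d$ linear forms. By (T2), $\cG_d$ has complexity at most $Cd^2B/\sqrt n$. The sum over this range is at most $CB^{1+3/\eta}/\sqrt n$.

\emph{Case 2: $d^\eta\ge B$ and $d\ge n^2$.} Here $\tau\le n^{-1/2}$. By \eqref{eq:sparse}, the indices outside $H_0$ contribute at most $CB^3/\sqrt n$ to \eqref{eq:form} at each point. Lemma~\ref{lem:sparse} handles the indices in $H_0$, for all these $d$ at once. This range has complexity at most $CB^3\sqrt{\log(2n)/n}$.

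\emph{Case 3: $d^\eta\ge B$ and $d<n^2$.} Here $\beta\le n^{2\eta}$. By Lemma~\ref{lem:rigid} and \eqref{eq:conv}, each $\cG_d$ has complexity at most $Cn^{C_3\eta-1/2}\log^{3/2}(2n)$, for an absolute constant $C_3$. The functions are bounded by $B$, so by (T3) the union adds at most $CB\sqrt{\log(2n)/n}$.

Choose $\eta$ with $C_3\eta<1/2-1/p$, and put $a=1+3/\eta$. The three cases give $\Rad_n(\cV_0;B)\le\kappa_0B^an^{-1/p}$, where $\kappa_0$ depends only on $p$. Finally, let
\[
\cV=\big\{z\mapsto\alpha^{a+1}\phi(z/\alpha)\ :\ \phi\in\cV_0,\ \alpha\in\{1,\tfrac12,\tfrac14,\dots\}\big\}.
\]
This is a block family of $1$-Lipschitz maps that fix the origin. Summing over $\alpha$ gives $\Rad_n(\cV;B)\le2\kappa_0B^an^{-1/p}$, which is the first claim.

\subsection*{Step 6: Shattering with $L$ blocks}

Fix $L$ and $S$, and let $n$ be large. Put $d_0=n^2$ and $d_l=\lceil d_{l-1}^{1-\eta}\rceil$. Then
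\[
n^{2(1-\eta)^L}\le d_L\le2^Ln^{2(1-\eta)^L},\qquad N_{d_L}\ge4n .
\]
Write $b_i^{(l)}$ for the code in dimension $d_l$. By Lemma~\ref{lem:code}(a), there are $2n$ distinct indices $i(t,\pm1)\le N_{d_L}$, for $t\in[n]$, such that $b^{(L)}_{i(t,\pm1)}$ has first coordinate $\pm d_L^{-1/2}$.

Take the hidden space $\reals^n\oplus\reals^{d_1}\oplus\dots\oplus\reals^{d_L}$, the inputs $x_t=e_t$ in the first summand, and $\rho_l=S/L$. Let $\alpha_0\le(2C_2)^{-1/2}$ be a fixed power of $1/2$. Given labels $y$, the map $e_t\mapsto\alpha_0b^{(0)}_{i(t,y_t)}$ is a contraction by Lemma~\ref{lem:code}(b). We use it as the input matrix of block $1$. Each later block $l$ reads the summand $\reals^{d_{l-1}}$.

Block $l$ applies $\phi_{d_{l-1}}$ at scale $\alpha_{l-1}$ and writes to the summand $\reals^{d_l}$. By \eqref{eq:translate}, it sends $\alpha_{l-1}b_i^{(l-1)}$ to
\[
\frac{S\,\alpha_{l-1}^{a+1}}{4C_2L}\,b_i^{(l)} .
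\]
We use its output matrix to shrink this coefficient to a power $\alpha_l\le1$ of $1/2$. The numbers $\alpha_l$ depend only on $p$, $L$ and $S$. The first coordinate of the last summand of $h_L(x_t)$ is then $y_t\alpha_Ld_L^{-1/2}$. This proves the second claim. The complexity $\Rad_n$ is at least the margin at which $n$ points are shattered, so the last assertion follows by letting $L$ be large. \qed

\section{Proof of Theorem~\ref{thm:near}}\label{app:near}

Write $\cH_s=\cH_{\infty,s}$. For $s,\Delta\ge0$, we have
\begin{equation}\label{eq:split}
\cH_{s+\Delta}\subset\cH_s+\Delta\,\conv(\cV\circ\cH_{s+\Delta}).
\end{equation}
To see this, expand $h_L=\mathrm{id}+\sum_l\rho_l\,\phi_l\circ h_{l-1}$. Cut the sum where its total weight reaches $s$, dividing one coefficient if needed. The first part is a ResNet in $\cH_s$. The second has total weight at most $\Delta$, and each $h_{l-1}$ lies in $\cH_{s+\Delta}$. Note also that $0\in\cV$.

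Assumption~\ref{asm:one} with one sample point gives
\begin{equation}\label{eq:growth}
\norm{\phi(x)}\le\kappa\max\{1,\norm x\}^a .
\end{equation}

\paragraph{Part (i).} Take $\eta=\frac14\log^{-1/4}(2n)$, and let $A(s)=A_\eta(\cH_s)$. Then $A(s)\ge A(0)=1$. By \eqref{eq:growth}, the maps in $\cH_s$ are bounded by $e^{\kappa s}$, so $A(s)$ is finite. From \eqref{eq:split} and \eqref{eq:comp1},
\[
A(s+\Delta)\le A(s)+\Delta\Lambda_\eta A(s+\Delta).
\]
With $\Delta=1/(2\Lambda_\eta)$, this gives $A(s+\Delta)\le2A(s)$. Hence
\[
\Rad_n(\cH_S)\le n^{\eta-1/2}\,2^{1+2S\Lambda_\eta}.
\]
Both $\eta\log n$ and $\Lambda_\eta/\kappa$ are at most $C\log^{3/4}(2n)$, which proves (i).

\paragraph{Part (ii).} With $C$ large enough in the hypothesis, $2^aS\max\{\kappa,\Lambda_0\}<1$. By \eqref{eq:growth} and induction over the blocks, all hidden states have norm at most $2$. So $A(s)=A_0(\cH_s)$ is bounded and nondecreasing on $[0,S]$. From \eqref{eq:split} and \eqref{eq:comp0},
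\[
A(s+\Delta)\le A(s)+\Delta\Lambda_0A(s+\Delta)^a\qquad\text{for }s+\Delta\le S .
\]
It follows that $A$ is continuous and that $A(s)\le1+S\Lambda_0A(s)^a$. The value $A(s)=2$ violates this inequality. Since $A(0)=1$, we conclude that $A(S)<2$. \qed

\section{Proof of Theorem~\ref{thm:qual}}\label{app:qual}

Put $B=e^S$, and let $\cG$ be the scalar class of $\cV$. Fix $\gamma\in(0,1]$, choose $m$ with $\Rad_m(\cV;B)\le\gamma/4$, and put $k=m\lceil16B^2/\gamma^2\rceil$. We first show that every scalar output of a block nearly depends on only $k$ directions.

\begin{lemma}\label{lem:junta}
For each $f\in\cG$ there is an orthogonal projection $P$ of rank less than $k$ such that $|f(x)-f(Px)|\le\gamma$ whenever $\norm x\le B$.
\end{lemma}

\begin{proof}
Suppose not. Choose $x_1,\dots,x_k$ in the ball, one at a time, so that $|f(x_j)-f(x_j')|>\gamma$, where $x_j'$ is the projection of $x_j$ onto the span of the earlier points. The vectors $x_j-x_j'$ are nonzero and mutually orthogonal. For $D\subset[k]$, let $P_D$ project onto the span of those with $j\in D$.

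Let $D$ be a uniformly random set of size $m$. Given $j\in D$, any other index belongs to $D$ with probability at most $m/k$, and $x_j'\perp x_j-x_j'$. Hence
\[
\E\,\frac1m\sum_{j\in D}\norm{P_Dx_j'}^2\le\frac mkB^2\le\frac{\gamma^2}{16}.
\]
Fix $D$ with $\frac1m\sum_{j\in D}\norm{P_Dx_j'}\le\gamma/4$.

Given signs, let $D'=\{j\in D:\epsilon_jf(x_j')>\epsilon_jf(x_j)\}$ and $U=I-P_{D'}$. Then $Ux_j$ is within distance $\norm{P_Dx_j'}$ of $x_j'$ for $j\in D'$, and of $x_j$ for $j\in D\setminus D'$. Therefore
\[
\frac1m\sum_{j\in D}\epsilon_jf(Ux_j)\ge\frac1m\sum_{j\in D}\max\{\epsilon_jf(x_j),\epsilon_jf(x_j')\}-\frac\gamma4 .
\]
The right side has expectation greater than $\gamma/4$. Since $f(U\,\cdot\,)\in\cG$, this contradicts the choice of $m$.
\end{proof}

\begin{lemma}\label{lem:crude}
If the maps in $\cH$ take values in the ball of radius $B$, then
\[
\Rad_n(\cV\circ\cH)\le2\gamma+\Rad_n(\cV;B)+CB^{3/2}\,\frac k\gamma\sqrt{\Rad_n(\cH)} .
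\]
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:junta}, $f\circ h$ is uniformly within $\gamma$ of $\tilde f(u_1^Th,\dots,u_k^Th)$. Here the nonzero $u_j$ form an orthonormal basis of the range of $P$, and $\tilde f(z)=f(\sum_jz_ju_j)$ belongs to $\cG$.

Fix a sample, and let $G=\E\sup_h\norm{\frac1n\sum_ig_ih(x_i)}$. Truncating the $g_i$ at level $t$ gives $G\le t\,\Rad_n(\cH)+B/t$, so $G\le2\sqrt{B\,\Rad_n(\cH)}$. By (T1), the scalar class of $\cH$ has a cover with root-mean-square error $\gamma/\sqrt k$ and log-cardinality at most $CnG^2k/\gamma^2$.

Taking $k$-tuples covers the maps $(u_j^Th)_{j\le k}$ with root-mean-square error $\gamma$ and log-cardinality at most $CnG^2k^2/\gamma^2$. We may project the values of each center onto the ball of radius $B$. Replacing a map by its center changes the Rademacher average by at most $\gamma$. For a fixed center, the complexity over $\tilde f\in\cG$ is at most $\Rad_n(\cV;B)$. By (T3), the union over centers adds at most $CBGk/\gamma$.
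\end{proof}

To reduce arbitrary depth to bounded depth, we use Picard iteration. For a ResNet with $\sum_l\rho_l\le S$, put
\[
h_l^{(0)}(x)=x,\qquad h_l^{(j+1)}(x)=x+\sum_{i\le l}\rho_i\,\phi_i\big(h^{(j)}_{i-1}(x)\big).
\]
Let $s_l=\rho_1+\dots+\rho_l$. We use Assumption~\ref{asm:lip} and bound left Riemann sums by integrals. Induction then shows that $h_l(x)$ and $h_l^{(j)}(x)$ have norm at most $e^{s_l}$, that $h_l^{(j)}=h_l$ for $j\ge l$, and that
\[
\norm{h_l(x)-h_l^{(j)}(x)}\le e^S\frac{s_l^{j+1}}{(j+1)!}.
\]
Let $\cP_j$ be the class of all maps $h_l^{(j)}$, over all such networks and all $l$, and put $r_j=\Rad_n(\cP_j)$. Then
\begin{equation}\label{eq:picard}
\Rad_n(\cF_{j,S})\le r_j,\qquad\Rad_n(\cF_{\infty,S})\le r_j+\frac{e^SS^{j+1}}{(j+1)!}.
\end{equation}
We have $r_0\le n^{-1/2}$. Since $\cP_{j+1}\subset\{\mathrm{id}\}+S\conv(\cV\circ\cP_j)$, we also have
\[
r_{j+1}\le n^{-1/2}+S\,\Rad_n(\cV\circ\cP_j).
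\]
If $r_j\to0$ as $n\to\infty$, Lemma~\ref{lem:crude} gives $\limsup_nr_{j+1}\le2S\gamma$ for every $\gamma\in(0,1]$. By induction, $r_j\to0$ for each $j$. Letting $n$ and then $j$ tend to infinity in \eqref{eq:picard} proves the first claim.

Suppose finally that $\Rad_n(\cV;B)\le\kappa n^{-1/p}$. Then we can take $k=O(\gamma^{-p-2})$. For some $C'=C'(\kappa,p,S)$ and all $\gamma\in(0,1]$,
\[
r_{j+1}\le C'\big(n^{-1/p}+\gamma+\gamma^{-p-3}\sqrt{r_j}\big).
\]
Choose $C_1\ge1$ with $C'(2+\sqrt{C_1})\le C_1$. If $r_j\le C_1n^{-\theta^{j+1}}$, then the choice $\gamma=n^{-\theta^{j+2}}$ gives $r_{j+1}\le C_1n^{-\theta^{j+2}}$. The bound holds for $j=0$, so it holds for all $j$, and \eqref{eq:picard} completes the proof. \qed

\end{document}
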